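# Balanced State Space Disaggregation: Policy Guarantees with Polynomially Many Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

State aggregation replaces a Markov Decision Process (MDP) by a smaller abstract one. Forghieri et al. (2024) bound the distance from a piecewise constant function to the optimal value, on an arbitrary partition. Their bound does not control the abstract MDP. Its Q-value version does, but it can require a number of regions exponential in the number $|\mathcal A|$ of actions. We strengthen their theorem under the same hypotheses and with the same equal weights. After each region is cut into at most $|\mathcal A|^2$ pieces, their bound also controls the optimal value of the abstract MDP and the ground loss of each of its near-optimal policies. Hence every MDP with rewards in $[0,1]$ has an abstraction with at most $8|\mathcal A|^3/((1-\gamma)^3\delta)$ regions whose optimal policies are all $\delta$-optimal. To our knowledge, earlier general guarantees for this abstract MDP were exponential in $|\mathcal A|$. We prove that the quadratic number of pieces is optimal, and that the factor multiplying the abstract suboptimality can only be reduced at an exponential cost. The result extends to stochastic shortest paths.

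## Introduction

MDPs model sequential decisions under uncertainty (Puterman 2014). A large MDP is often simplified by grouping its states into regions and averaging the model over each region. This abstract MDP is then solved, and its policy is applied to the original problem. The procedure is useful when there are few regions and good abstract policies remain good on the ground.

Forghieri et al. (2024) build regions by slicing them along Bellman updates. Their Theorem 1 bounds the error of a piecewise constant value function by a span term and a projected residual. They point out that the projected operator of this theorem is not the Bellman operator of the abstract MDP. Indeed, their bound can be arbitrarily small while the optimal abstract policy loses almost everything. Slicing along all Q-values avoids this, but it can create exponentially many regions.

We show that the value bound is enough, after one more disaggregation step. The obstacle is an action that is harmful in a few states of a region, because averaging hides those states. Instead of separating states that differ, we mix them in controlled proportions: in each piece, every action is harmful either nowhere or on a visible fraction of the states. A greedy rule achieves this with a number of pieces that does not depend on the number of states.

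We first relate the projected Bellman operator to abstract policies. We then prove the main bound (Theorem 1), derive an algorithm and count its operations. We end with worst-case models that give lower bounds.

**Related Works** Tsitsiklis and Van Roy (1996) bound the value error of aggregation when the action is still chosen state by state, and Li and Bertsekas (2025) extend this to soft aggregation. Guan, Maity, and Tsiotras (2026) bound the value error of the abstract MDP, with an extra term for sharing actions. Chen et al. (2022) regroup states by value during Value Iteration, as the first part of our algorithm does.

Policy guarantees have mostly relied on regions where $Q^*$ is nearly constant for every action (Abel, Hershkowitz, and Littman 2016). The closest result to ours is that of Hutter (2016). In this way he obtains loss $\delta$ with about $(3/((1-\gamma)^3\delta))^{|\mathcal A|}$ regions, for arbitrary weights and even for non-Markov processes. Majeed and Hutter (2021) avoid the exponent by rewriting each action as a sequence of binary decisions, which changes the process being aggregated. Van Roy (2006) and Petrik and Subramanian (2014) improve policy bounds through on-policy or adversarial weights. We keep the action set and the equal weights.

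Grouping states with the same optimal action and exactly the same optimal value preserves optimal policies (Li, Walsh, and Littman 2006). For approximately equal values, Hutter (2016) bounds the value error and raises the question of the policy loss. The value part of our theorem is a residual form of his bound; the policy part is our contribution. The same action/value partitions, with equal weights, are used for K-MDPs (Ferrer-Mestres et al. 2020), where recent work compares candidates by evaluating their loss (Yang, Cho, and Chadès 2026).

## Problem Setup

**Markov Decision Processes** We consider a finite MDP $\langle\mathcal S,\mathcal A,T,R,\gamma\rangle$ with $|\mathcal A|\ge2$. Except in Corollary 2, we assume $0<\gamma<1$. We write

$$H=\frac1{1-\gamma},\qquad m=|\mathcal A|-1 .$$

Policies are deterministic and stationary. The loss of $\pi$ is $\|V^*-V^\pi\|_\infty$, and $\pi$ is $\delta$-optimal if its loss is at most $\delta$.

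**Dynamic Programming** The Bellman operators are $\mathcal T^\pi V=R^\pi+\gamma T^\pi V$ and $\mathcal T^*V=\max_\pi\mathcal T^\pi V$. Let $\mathcal T$ be one of them, with fixed point $U^*$. We use the bounds of MacQueen (1966): for every $U$, in every state,

$$H\min_s(\mathcal TU-U)(s)\ \le\ U^*-U\ \le\ H\max_s(\mathcal TU-U)(s). \tag{1}$$

They follow by summing the differences $\mathcal T^{t+1}U-\mathcal T^tU$, since $\mathcal T$ is monotone and $\mathcal T(U+c)=\mathcal TU+\gamma c$ for constant $c$.

**State Abstraction** For a partition $(S_k)_{1\le k\le K}$, let $\phi[s,k]=\mathbb 1_{s\in S_k}$ and $\omega[k,s]=\mathbb 1_{s\in S_k}/|S_k|$.

**Definition 1** (Abstract MDP; Li, Walsh, and Littman 2006). *The abstract MDP $\mathcal M_A$ has one state per region, actions $\mathcal A$, rewards $R_A=\omega R$ and transitions $T_A=\omega T\phi$. Its optimal values are $V_A^*$ and $Q_A^*$. An abstract policy $\pi$ is applied on the ground by playing $\pi(k)$ throughout $S_k$.*

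An abstract MDP with accuracy $\eta$ is usually solved only up to a similar accuracy. This motivates the following requirement.

**Definition 2** (Faithful partition). *A partition is $(\eta,\delta)$-faithful if $\|\phi V_A^*-V^*\|_\infty\le\eta$ and every $\eta$-optimal policy of $\mathcal M_A$ is $\delta$-optimal on the ground.*

**Approximate Dynamic Programming** Let $\Pi=\phi\omega$, and let $\mathrm{Span}_X$ denote the maximum minus the minimum over $X$. Theorem 1 of Forghieri et al. (2024) states that every piecewise constant $\tilde V$ satisfies

$$\|\tilde V-V^*\|_\infty\le B:=H\Big(\max_k\mathrm{Span}_{S_k}(\mathcal T^*\tilde V)+\|\tilde V-\Pi\mathcal T^*\tilde V\|_\infty\Big). \tag{2}$$

We attach to $\tilde V$ the quantities

$$Q=R+\gamma T\tilde V,\qquad g(s,a)=(\mathcal T^*\tilde V)(s)-Q(s,a)\ge0,$$

$$b=\mathcal T^*\tilde V-\tilde V,\qquad E=H\,\mathrm{Span}_{\mathcal S}(b).$$

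We call $g$ the gap, and an action is greedy in $s$ if its gap is zero. Inserting $\Pi\mathcal T^*\tilde V$ in the definition of $b$ gives $H\|b\|_\infty\le B$. Hence $E\le2B$.

## Projected Bellman Operators and Abstract Policies

We first explain why neither (2) nor its Q-value version yields small faithful partitions. We then isolate what (2) does say about abstract policies.

**Limits of Value and Q-Value Slicing** Both models below have rewards in $[0,1]$.

**Proposition 1.**

1. *For every $\xi\in(0,1]$ there are an MDP, a partition and a function $\tilde V$ with $B\le2H\xi$, such that one action is optimal in all states and yet every optimal abstract policy has loss at least $H-1$.*
2. *There is an MDP with constant $V^*$ for which making the Q-update of a piecewise constant function have span below $1$, on each region and for each action, requires $2^m$ regions.*

*Proof.* 1. The first region consists of two absorbing states $z^+,z^-$ with rewards $1$ and $1-\xi/H$. The second consists of $y,x_1,\dots,x_n$, with $n\ge2H/\xi$. In these states, action $0$ pays $0$ and leads to $z^+$. In $x_i$, action $1$ pays $\gamma\xi/2$ and leads to $z^-$. In $y$, it pays $0$ and stays in place. Action $0$ is optimal everywhere.

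Let $\tilde V$ equal $H$ on the first region and $\gamma H$ on the second. Both terms inside (2) are at most $\xi$. The abstract value of the first region is $H-\xi/2$. In the second region, action $0$ therefore has abstract Q-value $\gamma(H-\xi/2)$. That of action $1$ is at least $\gamma Hn/(n+1)$, which is larger. So action $1$ is chosen, and it loses $\gamma H=H-1$ in $y$.

2. Take absorbing states $x\in\{0,1\}^m$ with $R(x,0)=1$ and $R(x,a)=x_a$ for $1\le a\le m$. If $x$ and $x'$ share a region, their updates for action $a$ differ by $x_a-x'_a$. □

**Mean Gap of an Abstract Policy** Let $\bar g_k(a)$ be the mean of $g(\cdot,a)$ over $S_k$.

**Proposition 2.** *Let $\tilde V$ be piecewise constant, and suppose that each region $S_k$ has an action $a_k$ that is greedy in all its states. Then $\|\phi V_A^*-V^*\|_\infty\le E$. Moreover, every $\eta$-optimal abstract policy $\pi$ satisfies*

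$$\bar g_k(\pi(k))\le\eta+\gamma E\qquad\text{for all }k.$$

*Proof.* Write $\tilde V=\phi\theta$. The abstract Bellman update of $\theta$ at $k$ is $\max_a(\omega Q)(k,a)$. Since $a_k$ is greedy throughout $S_k$, this equals $\theta(k)+(\omega b)(k)$. Applying (1) in both MDPs shows that all entries of $V_A^*-\theta$ and of $V^*-\tilde V$ lie in $[H\min b,H\max b]$. This interval has length $E$, which proves the first claim.

For the second claim,

$$Q_A^*(k,\pi(k))\ge V_A^\pi(k)\ge V_A^*(k)-\eta\ge Q_A^*(k,a_k)-\eta .$$

For every action $a$,

$$Q_A^*(k,a)=(\omega\mathcal T^*\tilde V)(k)-\bar g_k(a)+\gamma\,T_A(k,a,\cdot)(V_A^*-\theta).$$

The last term varies by at most $\gamma E$ between two actions, and $\bar g_k(a_k)=0$. Substituting in the previous display concludes. □

## Balanced Disaggregation Process

Proposition 2 controls a mean gap, whereas the ground loss depends on the largest gap. We now build regions on which the first controls the second.

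**Definition 3** (Balanced set). *Given subsets $X_1,\dots,X_m$ of a finite set $X$, a nonempty set $Y\subseteq X$ is $p$-balanced if, for every $a$,*

$$Y\cap X_a=\emptyset\qquad\text{or}\qquad|Y\cap X_a|\ge p|Y| .$$

**Proposition 3.** *Whatever the subsets $X_a$, a nonempty finite set $X$ can be partitioned*

1. *into at most $m+1$ sets that are $1/m$-balanced;*
2. *for any $p\in(0,1/2]$, into at most $1+4^{pm}\ln|X|$ sets that are $p$-balanced.*

The first construction exhausts the rarest subset and adds just enough elements of the others. The second is a usual pruning argument.

*Proof.* 1. Call $a$ active if $X_a$ still has unassigned elements. Let $n$ be the smallest number of unassigned elements in an active $X_a$. Choose $n$ unassigned elements in each active $X_a$, allowing overlaps, and let $Y$ be their union.

Then $|Y|\le mn$. The set $Y$ contains at least $n$ elements of each active subset and none of an inactive one, so it is $1/m$-balanced. Assigning $Y$ makes at least one more index inactive. After at most $m$ rounds no index is active. The remaining elements, if any, form one last balanced set.

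2. Start from $Y=X$. While $0<|Y\cap X_a|<p|Y|$ for some $a$, replace $Y$ by $Y\setminus X_a$. Each index is used at most once. The final $Y$ is thus $p$-balanced, and $|Y|\ge(1-p)^m|X|\ge4^{-pm}|X|$.

Assign $Y$ and repeat on $X\setminus Y$. After $t$ rounds at most $|X|\exp(-t\,4^{-pm})$ elements remain. This is below $1$ once $t>4^{pm}\ln|X|$. □

**Theorem 1** (Value and Policy Error Bound with Arbitrary Partition). *Let $\tilde V$ be any function that is piecewise constant on any partition. Let $B$ be the bound (2), so that $E\le2B$, and let $\eta\ge0$. Each region can be cut into at most $|\mathcal A|^2$ pieces so that the resulting equally weighted abstract MDP satisfies*

$$\|\phi V_A^*-V^*\|_\infty\le E, \tag{3}$$

*and so that every $\eta$-optimal policy $\pi$ of this abstract MDP satisfies*

$$\|V^*-V^\pi\|_\infty\le\frac{|\mathcal A|-1}{1-\gamma}\,(E+\eta). \tag{4}$$

*For any $p\in(0,1/2]$, the factor $|\mathcal A|-1$ in (4) can be replaced by $1/p$, using at most $|\mathcal A|(1+4^{pm}\ln|\mathcal S|)$ pieces per region.*

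*Proof.* For the first statement put $p=1/m$. In both cases let

$$\Delta=(\eta+\gamma E)/p .$$

Choose a greedy action in each state, and cut each region according to this choice. This gives at most $|\mathcal A|$ cells per region. In a cell $X$, define

$$X_a=\{s\in X:\ g(s,a)>\Delta\}$$

for each of the $m$ other actions. Cut $X$ into $p$-balanced pieces with Proposition 3. The numbers of pieces are as stated.

The function $\tilde V$ is constant on each piece, and each piece has a common greedy action. Proposition 2 therefore applies to the new partition and gives (3).

Let $\pi$ be $\eta$-optimal in the abstract MDP. Suppose that $g(s,\pi(k))>\Delta$ for some state $s$ of a piece $S_k$. By balance, this inequality holds on at least a fraction $p$ of $S_k$. Since gaps are nonnegative,

$$\bar g_k(\pi(k))>p\Delta=\eta+\gamma E,$$

which contradicts Proposition 2. Hence $\pi$ has gap at most $\Delta$ in every ground state, that is, $\mathcal T^\pi\tilde V-\tilde V\ge b-\Delta$.

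By (1), $V^\pi-\tilde V\ge H(\min b-\Delta)$ and $V^*-\tilde V\le H\max b$. Using $p\le1$ and $1+\gamma H=H$, we obtain

$$V^*-V^\pi\le E+\frac Hp(\eta+\gamma E)\le\frac Hp(E+\eta).\qquad\square$$

The ground policy that is greedy for $\tilde V$ has loss at most $E$, by (1) alone. Theorem 1 concerns the abstract MDP as a stand-alone model: any solver can be run on it, without access to the ground states.

In particular, the Q-value guarantee no longer needs small Q-value spans.

**Corollary 1.** *Build the partition of Theorem 1 with $\eta=2Hr$. If an abstract Q-function $\underline Q$ has abstract Bellman residual at most $r$, then its greedy policies have ground loss at most $2mH(B+Hr)$.*

*Proof.* Let $\pi$ be greedy for $\underline Q$. The optimal update of $\underline Q$ and its update under $\pi$ coincide. Both $Q_A^*$ and $Q_A^\pi$ are therefore within $Hr$ of $\underline Q$. So $\pi$ is $2Hr$-optimal in $\mathcal M_A$, and (4) applies. □

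The argument also covers shortest path problems, for which (2) is void.

**Corollary 2.** *Let $\gamma=1$ and $R\le-1$. Let the rows of $T$ sum to at most one, the missing mass meaning termination. For a piecewise constant $\tilde V\le0$ and $\eta\ge0$, put*

$$\beta=\|\mathcal T^*\tilde V-\tilde V\|_\infty,\qquad L=2\|\tilde V\|_\infty,\qquad\Delta=m(2L\beta+\eta).$$

*If $\beta+\Delta\le1/2$, then each region can be cut into at most $|\mathcal A|^2$ pieces so that $\|\phi V_A^*-V^*\|_\infty\le2L\beta$ and every $\eta$-optimal abstract policy has ground loss at most $L(2\beta+\Delta)$.*

*Proof.* We replace (1) by the usual bounds based on the expected time to termination. Suppose that $\mathcal T^\pi\tilde V\ge\tilde V-x$ with $0\le x\le1/2$. Iterating and using $\tilde V\le0$ gives, for every $n$,

$$\tilde V\le\sum_{t<n}(T^\pi)^t(R^\pi+x).$$

Since $R^\pi+x\le-1/2$, the expected duration under $\pi$ is at most $L$, and $V^\pi\ge\tilde V-Lx$.

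Taking $\pi$ greedy gives $V^*\ge\tilde V-L\beta\ge-L$. An optimal stationary policy $\pi^*$ exists in this finite negative model (Puterman 2014), and its expected duration is then at most $L$. Iterating $\mathcal T^{\pi^*}\tilde V\le\tilde V+\beta$ gives $V^*\le\tilde V+L\beta$.

Now cut the regions as in Theorem 1, with threshold $\Delta$ and $p=1/m$, and write $\tilde V=\phi\theta$. The abstract rewards are at most $-1$ and the abstract residual of $\theta$ is at most $\beta$. The same reasoning gives $\|V_A^*-\theta\|_\infty\le L\beta$, which proves the value bound.

The computation of Proposition 2 gives $\bar g_k(\pi(k))\le\eta+2L\beta=\Delta/m$ for every $\eta$-optimal abstract policy. By balance, all its ground gaps are at most $\Delta$. The first paragraph with $x=\beta+\Delta$ concludes. □

## Proposed Algorithms

From now on, rewards lie in $[0,1]$.

**Formulation** Algorithm 2 carries out the refinement of Theorem 1. It can be appended to the Progressive Disaggregation Value Iteration of Forghieri et al. (2024). That algorithm never merges regions, so we also give Algorithm 1, which regroups states after each update. We write $\lfloor x\rfloor_\epsilon=\epsilon\lfloor x/\epsilon\rfloor$.

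**Algorithm 1: Balanced Disaggregation Value Iteration**

Input: an MDP and $\eta\in(0,1]$. Output: a partition.

1. Set $\epsilon:=\eta/(4H)$, $n:=\lceil H\ln(2H/\epsilon)\rceil$ and $W_0:=0$.
2. For $t=0,\dots,n-1$, set $W_{t+1}:=\lfloor\mathcal T^*W_t\rfloor_{\epsilon/(2H)}$.
3. Set $\tilde V:=\lfloor W_n\rfloor_\epsilon$, and let $(S_k)_k$ be its level sets.
4. Return BalanceRegions$(\tilde V,(S_k)_k,\eta)$.

**Algorithm 2: BalanceRegions**

Input: $\tilde V$, $(S_k)_k$, $\eta$. Output: a finer partition.

1. Compute $g$, $E$ and $\Delta:=m(\eta+\gamma E)$. Cut each region into cells by greedy action.
2. For each cell $X$, while some $X_a:=\{s\in X:g(s,a)>\Delta\}$ is nonempty:
   - let $\ell$ be the smallest size of a nonempty $X_a$;
   - choose $\ell$ states in each nonempty $X_a$;
   - output their union as a region and remove it from $X$.
3. Output what remains of each cell, if it is nonempty.

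**Convergence Property**

**Proposition 4.** *Algorithm 1 returns an $(\eta,2mH\eta)$-faithful partition with at most $|\mathcal A|^2(4H^2/\eta+1)$ regions. In particular, for $0<\delta\le H$ and $\eta=\delta/(2mH)$, the partition is $(\eta,\delta)$-faithful and*

$$K\le\frac{8|\mathcal A|^3}{(1-\gamma)^3\,\delta}. \tag{5}$$

*Proof.* By induction, $0\le W_t\le V^*$ and

$$\|V^*-W_{t+1}\|_\infty\le\gamma\|V^*-W_t\|_\infty+\epsilon/(2H).$$

Hence $\|V^*-W_n\|_\infty\le\gamma^nH+\epsilon/2\le\epsilon$. Both $\tilde V$ and $\mathcal T^*\tilde V$ thus lie between $V^*-2\epsilon$ and $V^*$, so $E\le4H\epsilon=\eta$. The function $\tilde V$ takes at most $H/\epsilon+1$ values, and Theorem 1 gives the first claim. For the second, $|\mathcal A|^2(8mH^3/\delta+1)\le8|\mathcal A|^3H^3/\delta$. □

The last statement of Theorem 1, with $p=1/(2m)$ and $\eta=\delta/(4mH)$, gives the alternative bound $K=O(|\mathcal A|^2H^3(1+\ln|\mathcal S|)/\delta)$.

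## Complexity Analysis

Let $Z\ge|\mathcal S||\mathcal A|$ be the number of nonzero transition probabilities. One Bellman update costs $O(Z)$ operations, and so does the whole balancing step.

**Proposition 5.** *Algorithm 2 takes $O(Z)$ operations. Algorithm 1 takes $O(ZH\ln(8H^2/\eta)+|\mathcal S|\ln|\mathcal S|)$ operations.*

*Proof.* One update gives $g$ and $E$. Store each $X_a$ as a doubly linked list with a counter. A state is chosen in at most one round, at most once per action, and removing it costs $O(|\mathcal A|)$. There are at most $|\mathcal S|$ rounds overall, and finding $\ell$ costs $O(|\mathcal A|)$ in each. Algorithm 1 adds $n$ updates and one sort. □

## Worst-Case Results

We give three families of models. Each lower bound holds for every partition with equal weights, however it is computed.

**Absorbing Models** The first family shows that order $|\mathcal A|^2$ pieces are needed in Theorem 1.

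**Proposition 6.** *Let $0<\eta<1/m$. There are an MDP and a constant function $\tilde V$ with $B=0$ such that every partition satisfying (3) and (4) has at least $\lfloor|\mathcal A|/2\rfloor^2$ regions.*

*Proof.* Let $d=\lfloor|\mathcal A|/2\rfloor$ and $h=\eta/(2H)$, and fix an integer $M>2/h$. For $1\le u,c\le d$, create $M^c$ absorbing states with label $u$ and type $c$. In such a state, action $u$ pays $1$, action $d+c$ pays $0$, and all other actions pay $1-h$. Then $V^*=H$, and we take $\tilde V=H$.

By (3), every region has an action with mean reward $1$. So each region contains a single label.

Suppose that type $c$ makes up a fraction $f\in(0,h]$ of a region. Playing $d+c$ there, and optimally elsewhere, has abstract loss at most $H(f+h)\le\eta$. Its ground loss is $H>mH\eta$, which violates (4). Thus every type present in a region makes up more than a fraction $h$ of it.

Fix a label. Its regions whose smallest type is $c'$ contain at most $M^{c'}/h$ states in total. Since

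$$\sum_{c'<c}M^{c'}/h\le2M^{c-1}/h<M^c,$$

the regions with smallest type below $c$ cannot contain all states of type $c$. So, for every label and every $c$, some region has smallest type $c$. □

**Product Models** The second family concerns the factor $|\mathcal A|/(1-\gamma)$ in (4).

**Proposition 7.** *Let $H\ge2$ and $0<H\eta\le\delta\le H/4$. There is an MDP for which every $(\eta,\delta)$-faithful partition satisfies*

$$K\ge\exp\Big(\frac{mH\eta}{17\,\delta}\Big).$$

*Proof.* Let $q=\lceil16\delta/(H\eta)\rceil$, so that $16\le q\le17\delta/(H\eta)$. Let $\lambda=2\delta/H\le\gamma$. The states are the vectors $s\in\{1,\dots,q\}^m$, together with an absorbing state $z$ of reward $1$. In a vector state, an action $a\in\{1,\dots,m\}$ with $s_a=1$ pays $\gamma-\lambda$ and stays in place. Every other action, including action $0$, pays $0$ and leads to $z$.

We have $V^*(z)=H$ and $V^*(s)=H-1$. Since $2\eta<1$, a faithful partition isolates $z$. Its abstract optimal values are then exact.

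Consider another region $S_k$, and let $f_a$ be the fraction of its states with $s_a=1$. The policy that plays $a$ in $S_k$ and $0$ elsewhere has abstract loss $\ell$ satisfying $\ell=f_a\lambda+\gamma f_a\ell$. If $0<f_a\le4/q$, then $\ell\le2f_a\lambda\le\eta$, while its ground loss is $H\lambda=2\delta$. Faithfulness therefore forces $f_a=0$ or $f_a>4/q$.

In both cases, the Kullback–Leibler divergence between Bernoulli laws satisfies

$$\mathrm{KL}(f_a\,\|\,1/q)\ge f_a\ln(qf_a)-f_a+1/q\ge1/q .$$

For a uniform state of $S_k$, the coordinate $s_a$ has entropy at most $\ln q-\mathrm{KL}(f_a\|1/q)$. Subadditivity of entropy gives $|S_k|\le q^me^{-m/q}$. At least $e^{m/q}$ regions are needed to cover all vectors. □

Conversely, let $\delta\ge4H\eta$. Theorem 1 with $p=2H\eta/\delta$, applied to the function $\tilde V$ of Algorithm 1, gives an $(\eta,\delta)$-faithful partition with

$$K\le|\mathcal A|\,(4H^2/\eta+1)\,\big(1+16^{mH\eta/\delta}\ln|\mathcal S|\big).$$

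The two exponents agree up to a constant factor.

**Layered Models** The last family shows that, with equal weights, value accuracy alone requires both the fine slices and a factor $|\mathcal A|$.

**Proposition 8.** *For $0<\eta\le1/32$, there is an MDP for which $\|\phi V_A^*-V^*\|_\infty\le\eta$ implies $K\ge|\mathcal A|H^2/(400\eta)$.*

*Proof.* Let $h=8\eta/H$ and $N=\lfloor1/(4h)\rfloor\ge H/(64\eta)$. The model has blocks $j=0,\dots,\lfloor H/2\rfloor$. For each label $u\in\mathcal A$ and level $1\le i\le N$, block $j$ contains $2^{N-i}$ states. For such a state, set

$$v(s)=H/4+j+ih,\qquad\nu_j(s)=\frac{2^{i-N}}{N|\mathcal A|}.$$

The law $\nu_j$ gives mass $1/(N|\mathcal A|)$ to each pair $(u,i)$. From block $j$, every action draws the next state from $\nu_j$, and

$$R(s,a)=v(s)-\gamma\,\nu_j\cdot v-h\,\mathbb 1_{a\ne u}.$$

These rewards lie in $[0,1]$, because $(1-\gamma)(H/4+j)\in[1/4,3/4]$ and $Nh\le1/4$. The Bellman equation gives $V^*=v$. Values in different blocks differ by more than $2\eta$, so no region meets two blocks.

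Fix a block, with law $\nu$ and $K'$ regions. In region $S_k$, let $\bar\imath_k$ be the mean level, $u_k$ a most frequent label, and $f_k$ the fraction of states with another label. For $s\in S_k$ of level $i$, put $x_s=i-\bar\imath_k$. The abstract Bellman equation shows that $e=\phi V_A^*-v$ satisfies

$$e(s)=-h(x_s+f_k)+\gamma\,\nu\cdot e .$$

Averaging under $\nu$ gives $\nu\cdot e=-8\eta(D_1+D_2)$, where

$$D_1=\sum_s\nu(s)x_s,\qquad D_2=\sum_kf_k\,\nu(S_k).$$

Hence $D_1+D_2\le1/8$. We now divide the mass of $\nu$ into three parts.

- *States with $|x_s|\ge1$.* On each region, $\nu(s)2^{-x_s}$ is constant and the $x_s$ sum to zero. So $D_1=\sum_s\nu(s)x_s(1-2^{-x_s})$. The function $x(1-2^{-x})$ is nonnegative, and it is at least $1/2$ when $|x|\ge1$. These states have mass at most $2D_1$.
- *States with $|x_s|<1$ and a label other than $u_k$.* Jensen's inequality gives $\nu(s)\le2^{x_s}\nu(S_k)/|S_k|$. These states have mass at most $2D_2$.
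- *States with $|x_s|<1$ and label $u_k$.* In each region they occupy at most two pairs $(u,i)$. They have mass at most $2K'/(N|\mathcal A|)$.

Therefore $1\le1/4+2K'/(N|\mathcal A|)$, that is, $K'\ge3N|\mathcal A|/8$. Summing over at least $H/2$ blocks gives $K\ge3|\mathcal A|H^2/(1024\eta)$. □

**Corollary 3.** *Fix $|\mathcal A|$, $H\ge2$, $0<\eta\le1/32$ and $0<\delta\le H/4$. If every MDP with these parameters has an $(\eta,\delta)$-faithful partition with at most $K$ regions, then*

$$K\ge e^{m/17}\qquad\text{or}\qquad K\ln K\ge\frac{m|\mathcal A|}{6800\,(1-\gamma)^3\,\delta}.$$

*Proof.* If $\delta<H\eta$, apply Proposition 7 with $H\eta$ in place of $\delta$. Otherwise, multiply the bound on $\ln K$ from Proposition 7 by the bound on $K$ from Proposition 8. □

Thus, for faithful partitions of size below $e^{m/17}$, the dependence of (5) on $\gamma$ and $\delta$ is optimal up to a logarithm.

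## Conclusion

The error bound of Forghieri et al. (2024) certifies a value function. After a refinement that costs one Bellman update, we showed that it certifies the abstract MDP and all its near-optimal policies. The number of regions needed for such a guarantee falls from exponential to polynomial in the number of actions, without changing the weights or assuming any structure. The horizon factor of the value bound is unchanged, and Proposition 8 shows that equal weights cannot avoid it.

Two questions remain open. A factor $|\mathcal A|$ and a logarithm separate (5) from Corollary 3. Also, our policy lower bounds use a positive tolerance $\eta$, so fewer regions might suffice when only exactly optimal abstract policies matter.

## References

Abel, D.; Hershkowitz, D.; and Littman, M. 2016. Near optimal behavior via approximate state abstraction. In *ICML*, 2915–2923.

Chen, G.; Gaebler, J. D.; Peng, M.; Sun, C.; and Ye, Y. 2022. An adaptive state aggregation algorithm for Markov decision processes. In *AAAI Workshop on Reinforcement Learning in Games*. arXiv:2107.11053.

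Ferrer-Mestres, J.; Dietterich, T. G.; Buffet, O.; and Chadès, I. 2020. Solving K-MDPs. In *ICAPS*, 110–118.

Forghieri, O.; Castel, H.; Hyon, E.; and Le Pennec, E. 2024. Progressive state space disaggregation for infinite horizon dynamic programming. In *ICAPS*.

Guan, Y.; Maity, D.; and Tsiotras, P. 2026. Performance-driven environment abstraction with multi-timescale learning. arXiv:2606.17377.

Hutter, M. 2016. Extreme state aggregation beyond Markov decision processes. *Theoretical Computer Science*, 650: 73–91. Earlier version: arXiv:1407.3341.

Li, L.; Walsh, T. J.; and Littman, M. L. 2006. Towards a unified theory of state abstraction for MDPs. In *ISAIM*.

Li, Y.; and Bertsekas, D. 2025. An error bound for aggregation in approximate dynamic programming. arXiv:2507.01324.

MacQueen, J. 1966. A modified dynamic programming method for Markovian decision problems. *Journal of Mathematical Analysis and Applications*, 14: 38–43.

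Majeed, S. J.; and Hutter, M. 2021. Exact reduction of huge action spaces in general reinforcement learning. In *AAAI*.

Petrik, M.; and Subramanian, D. 2014. RAAM: The benefits of robustness in approximating aggregated MDPs in reinforcement learning. In *NIPS*.

Puterman, M. L. 2014. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley & Sons.

Tsitsiklis, J. N.; and Van Roy, B. 1996. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22: 59–94.

Van Roy, B. 2006. Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research*, 31(2): 234–244.

Yang, X.; Cho, F.; and Chadès, I. 2026. Windowed A-K-MDP. arXiv:2609.13676.
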